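# Stability of Risk-Averse Stochastic Programs — A Converse in Weak Transport, with the Sharp Constant 3.591…

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wasserstein distances bound the change in the optimal value of a risk-averse two-stage program when its probability measure is replaced. This paper asks for a converse: what follows about two measures if the change is small for every such program?

We consider measures with finite first moments on a Polish space, costs that are 1-Lipschitz in the scenario, and all suprema of distortion risk functionals. If no optimal value is underestimated by more than $\varepsilon$, then some coupling moves almost every scenario by at most $\gamma\varepsilon$ in conditional expectation. Here $\gamma=3.591\ldots$ solves $\gamma\ln\gamma=\gamma+1$. The same coupling minimizes all these risk functionals and all $L^p$-norms of the conditional expected distance simultaneously, up to the factor $\gamma$. In both statements $\gamma$ is the best constant valid for all Polish spaces. We also determine, within a factor $2\gamma$, how conservative the resulting error bound can be for the class of risk functionals below a prescribed one.

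**Keywords:** Stochastic optimization, risk measures, weak optimal transport, Kantorovich–Rubinstein duality

**Classification:** 90C15, 49Q22, 60E15

## 1 Introduction

The probability measure of a stochastic program is usually replaced before the program is solved: scenarios are sampled, clustered or reweighted. For the risk-neutral problem with Lipschitz costs the resulting error is well understood. By the Kantorovich–Rubinstein theorem, the worst error over all 1-Lipschitz costs *equals* the Wasserstein distance $\mathsf d_1$. A small error is thus always explained by a good coupling.

This paper addresses the risk-averse two-stage problem

$$v(P):=\inf_{y\in Y}\mathcal R_P\Big(\inf_{z\in Z(y)}c(y,\xi,z)\Big),\tag{1}$$

where $\mathcal R=\sup_{\sigma\in\mathcal S}\mathcal R_\sigma$ is a supremum of distortion risk functionals and $c$ is 1-Lipschitz in the scenario $\xi$. Throughout, $(\Xi,d)$ is a Polish metric space, $P$ and $\tilde P$ are Borel probability measures on $\Xi$ with finite first moments, and $1/p+1/q=1$. Pichler and Tomasgard [15, Theorem 5] justify scenario reduction by the inequality

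$$|v(P)-v(\tilde P)|\le \mathsf d_p(P,\tilde P)\cdot\sup_{\sigma\in\mathcal S}\|\sigma\|_q ,\tag{2}$$

where $\mathsf d_p$ is the Wasserstein distance of order $p$.

The bound (2) is attained for some pairs of measures (Remark 8). For other pairs it exceeds the error of every program by an arbitrarily large factor (Example 3). So suppose that $\tilde P$ is a good substitute for $P$ in all problems (1). Is there still a coupling that explains this?

There is, provided that a coupling is judged by the *conditional expected* distance $m(\xi)=\mathbb E[d(\xi,\tilde\xi)\mid\xi]$, as in Marton's weak transport cost [12]. The duality then holds up to the factor

$$\gamma=3.591\ldots,\qquad \gamma\ln\gamma=\gamma+1 .$$

The results are as follows.

(i) If $\varepsilon$ is the supremum of $v(P)-v(\tilde P)$ over all problems (1), then the least essential supremum of $m$ lies between $\varepsilon$ and $\gamma\varepsilon$ (Theorem 12).

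(ii) One coupling minimizes $\mathcal R(m)$ for all $\mathcal R$, and $\|m\|_p$ for all $p$, up to the factor $\gamma$. Within the same factor, these minima are determined by the worst-case errors of the Average Value-at-Risk (Theorem 9).

(iii) The constant $\gamma$ cannot be lowered in (i) or (ii), already for finitely supported measures in the spaces $(\mathbb R^n,\|\cdot\|_1)$, $n\in\mathbb N$ (Theorem 18).

(iv) For a prescribed $\mathcal R$, the least value of $\mathcal R(m)$ bounds the error for all risk functionals below $\mathcal R$. This bound is tight up to a constant, uniformly over spaces and measures, if and only if $\mathcal R$ is equivalent to its Marcinkiewicz norm on nonnegative variables (Theorem 15). The Average Value-at-Risk has this property.

**Earlier work.** Measuring the distance of two measures by the worst error in a class of programs is the method of Rachev and Römisch [16]. Wasserstein bounds for risk functionals are developed by Pichler [14]. More recently, Kania [8] found the exact $\mathsf d_1$-modulus of continuity of a law-invariant coherent risk measure on a bounded interval. That is a worst case over pairs of measures, whereas our lower bounds hold for each pair. Peyrousset and Tran [13] give upper bounds with problem-dependent transport costs in the risk-neutral case. Wild et al. [20] study which coupling distances obey a Kantorovich–Rubinstein duality, and show that the direct analogue fails for $\mathsf d_p$, $p>1$.

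Weak transport costs have an exact Kantorovich duality (Gozlan et al. [6]). For Marton's cost it compares a potential with a nonlinear transform of that potential. A stochastic program, in contrast, evaluates the *same* cost function and the *same* risk functional under both measures. Formulas with a single test function are known for barycentric costs in $\mathbb R^n$ (cf. Backhoff-Veraguas and Pammer [1]), and Kupper et al. [11] use weak transport to construct risk measures. The upper bounds below are elementary. To our knowledge the converse, the simultaneous coupling and their sharp constant are new.

Several ingredients of the proofs come from elsewhere. Splitting a function into differences of inf-convolutions is the device behind the fundamental lemma of interpolation theory (Bergh and Löfström [2]). Its primal counterpart is the comparison of successive optimal matchings in online matching [7, 9]. The number $\gamma$ arises from optimizing geometric scales in the minimum latency problem (Goemans and Kleinberg [5]), and our extremal examples imitate their concatenation of tours. The reduction of simultaneous optimization to tail sums is standard (Goel and Meyerson [4]).

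**Outline of the paper.** Section 2 introduces the transport costs and proves the upper bound. Section 3 constructs the coupling, and Section 4 draws the consequences for problem (1). Section 5 proves that $\gamma$ is optimal, and Section 6 summarizes.

## 2 Risk functionals, and weak transport

This section associates with the pair $(P,\tilde P)$ a nonnegative random variable, its error profile. The profile lies between the error of problem (1) and the cost of any coupling.

### 2.1 Coherent risk functionals

A *distortion function* is a nondecreasing $\sigma:[0,1)\to[0,\infty)$ with integral 1. For an integrable random variable $Q$ with quantile function $F_Q^{-1}$, set $\mathcal R_\sigma(Q):=\int_0^1F_Q^{-1}(u)\sigma(u)\,\mathrm du\in(-\infty,\infty]$. In this paper a *risk functional* is a functional

$$\mathcal R=\sup_{\sigma\in\mathcal S}\mathcal R_\sigma$$

for a nonempty set $\mathcal S$ of distortion functions. This is Kusuoka's form [10] of a law-invariant coherent risk measure. A subscript indicates the underlying measure where necessary.

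For $0\le s\le1$ we use the tail integral and its two classical representations (cf. Shapiro et al. [17, Chapter 6]),

$$T_s(Q):=\int_{1-s}^1F_Q^{-1}(u)\,\mathrm du=\max_{0\le\zeta\le1,\ \mathbb E\zeta=s}\mathbb E\,\zeta Q=\inf_{a\in\mathbb R}\big\{as+\mathbb E(Q-a)_+\big\}.\tag{3}$$

They hold on every probability space. The function $s\mapsto T_s(Q)$ is concave, and it is nondecreasing if $Q\ge0$. The Average Value-at-Risk is $\mathsf{AV@R}_{1-s}=T_s/s$.

**Lemma 1.** *Let $Q,Q'$ and $h,h'\ge0$ be integrable random variables, possibly on different spaces.*

*(i) If $T_s(Q)\le T_s(Q')+T_s(h)$ for all $s$, then $\mathcal R(Q)\le\mathcal R(Q')+\mathcal R(h)$ for every risk functional.*

*(ii) If $T_s(h)\le T_s(h')$ for all $s$, then $\mathcal R(h)\le\mathcal R(h')$ for every risk functional, and $\|h\|_p\le\|h'\|_p$ for $1\le p\le\infty$.*

*Proof.* By Fubini's theorem $\mathcal R_\sigma=\int_0^\infty T_{s(t)}\,\mathrm dt$, where $s(t)$ is the length of the interval $\{\sigma>t\}$. This gives the statements on $\mathcal R$. For the norms, note that $\|h\|_p=\sup_\sigma\mathcal R_\sigma(h)/\|\sigma\|_q$, the supremum being over bounded distortion functions. □

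### 2.2 The mean displacement of a coupling

**Definition 2.** Let $\pi(\mathrm d\xi,\mathrm d\tilde\xi)=P(\mathrm d\xi)\,\pi_\xi(\mathrm d\tilde\xi)$ be a coupling of $P$ and $\tilde P$. Its *mean displacement* is

$$m_\pi(\xi):=\int d(\xi,\tilde\xi)\,\pi_\xi(\mathrm d\tilde\xi),$$

which is always regarded as a random variable under $P$. The *weak transport costs* are

$$\mathsf w_{\mathcal R}(P,\tilde P):=\inf_\pi\mathcal R(m_\pi)\qquad\text{and}\qquad\mathsf w_p(P,\tilde P):=\inf_\pi\|m_\pi\|_p .$$

Marton's cost is $\mathsf w_2$. These costs are not symmetric in general. We have $\mathsf w_1=\mathsf d_1$, and $\mathsf w_p\le\mathsf d_p$ by Jensen's inequality. For finitely many scenarios, $\mathsf w_\infty$ and $\mathsf w_{\mathsf{AV@R}_\alpha}$ are values of linear programs.

**Example 3 (Reweighting).** On $\Xi=\{0,1\}$ let $P=(\frac12,\frac12)$ and $\tilde P=(\frac12+\varepsilon,\frac12-\varepsilon)$. Then $\mathsf d_p=\varepsilon^{1/p}$. For $\mathsf{AV@R}_\alpha$ with $1-\alpha\le\varepsilon$, the right-hand side of (2) is at least 1 for every $p$. On the other hand, $\mathsf w_\infty\le2\varepsilon$ in both directions. By Proposition 7 below, no optimal value changes by more than $2\varepsilon$.

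### 2.3 The error profile

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions $\Xi\to\mathbb R$.

**Definition 4.** The *tail discrepancy* of $(P,\tilde P)$ is

$$D(s):=\sup_{Q\in\mathrm{Lip}}\big\{T_{s;P}(Q)-T_{s;\tilde P}(Q)\big\},\qquad0\le s\le1 .$$

Its least concave majorant on $[0,1]$ is denoted by $\hat D$.

Thus $D(s)/s$ is the largest amount by which $\tilde P$ can underestimate $\mathsf{AV@R}_{1-s}$.

**Lemma 5.** *For all $s\in[0,1]$ and every coupling $\pi$,*

$$D(s)=\sup_{f\in\mathrm{Lip},\ f\ge0}\big\{T_{s;P}(f)-\mathbb E_{\tilde P}f\big\}\tag{4}$$

*and*

$$\hat D(s)\le T_s(m_\pi).\tag{5}$$

*Proof.* For $f\ge0$ we have $T_{s;\tilde P}(f)\le\mathbb E_{\tilde P}f$, which gives "$\ge$" in (4). For $Q\in\mathrm{Lip}$ and $a\in\mathbb R$, the function $f:=(Q-a)_+$ satisfies

$$T_{s;P}(Q)-as-\mathbb E_{\tilde P}(Q-a)_+\le T_{s;P}(f)-\mathbb E_{\tilde P}f .$$

Taking the supremum over $a$ and using (3) gives "$\le$".

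Next let $\zeta:\Xi\to[0,1]$ satisfy $\mathbb E_P\zeta=s$. Apply (3) on the space $(\Xi\times\Xi,\pi)$ to get

$$\mathbb E_P\,\zeta Q\le\iint\zeta(\xi)\big(Q(\tilde\xi)+d(\xi,\tilde\xi)\big)\,\mathrm d\pi\le T_{s;\tilde P}(Q)+T_s(m_\pi).$$

Hence $D(s)\le T_s(m_\pi)$. The right-hand side is concave in $s$, and (5) follows. □

By (4), $D$ is nonnegative and nondecreasing. So the concave function $\hat D$ has its maximum at 1, and is therefore nondecreasing and continuous at 1. By (5) it is continuous at 0, with $\hat D(0)=0$. It follows that $\hat D$ is the integral of its nonnegative, nonincreasing derivative.

**Definition 6.** The *error profile* of $(P,\tilde P)$ is the random variable $H:=\hat D'(U)$, where $U$ is uniform on $(0,1)$. It satisfies $H\ge0$ and $T_s(H)=\hat D(s)$ for all $s$.

We call a problem (1) *admissible* if $c(y,\cdot,z)\in\mathrm{Lip}$ for all $y$ and $z$, and if the inner infima and both values $v(P)$ and $v(\tilde P)$ are finite. The sets $Y$ and $Z(y)$ are arbitrary, but they do not depend on $\xi$.

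**Proposition 7.** *Every admissible problem satisfies*

$$v(P)-v(\tilde P)\le\mathcal R(H)\le\mathsf w_{\mathcal R}(P,\tilde P)\le\mathsf w_p(P,\tilde P)\cdot\sup_{\sigma\in\mathcal S}\|\sigma\|_q .$$

*Proof.* For $Q\in\mathrm{Lip}$ we have $T_{s;P}(Q)\le T_{s;\tilde P}(Q)+T_s(H)$. By Lemma 1,

$$\mathcal R_P(Q)\le\mathcal R_{\tilde P}(Q)+\mathcal R(H).\tag{6}$$

Apply this to the 1-Lipschitz recourse function $Q=\inf_zc(y,\cdot,z)$ and take the infimum over $y$. The second inequality follows from (5) and Lemma 1, and the third from Hölder's inequality. □

Since $\mathsf w_p\le\mathsf d_p$, the proposition contains (2). Costs that are Hölder continuous with exponent $\beta\le1$, as in [15], are covered here and below by passing to the metric $d^\beta$.

**Remark 8 (Clustering).** Let $\tilde P$ be obtained by moving each scenario to a nearest point of a finite set $A$, as in [15, Lemma 9]. For this coupling $m_\pi=d(\cdot,A)$, which belongs to $\mathrm{Lip}$ and vanishes $\tilde P$-almost surely. By Lemma 5, $H$ has the law of $d(\cdot,A)$, and $\|H\|_p=\mathsf w_p=\mathsf d_p$. So the Wasserstein distance is the right quantity for these weights. The gap to weak transport arises when the weights are chosen otherwise.

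## 3 One coupling for all risk functionals

By (5), every coupling dominates the error profile. The main theorem reverses this inequality.

**Theorem 9.** *Let $P$ and $\tilde P$ have finite first moments on a Polish metric space. There is a coupling $\pi^*$ such that*

$$T_s(m_{\pi^*})\le\gamma\,\hat D(s)\qquad\text{for all }s\in[0,1].\tag{7}$$

*Consequently, for every risk functional $\mathcal R$ and every $1\le p\le\infty$,*

$$\mathcal R(H)\le\mathsf w_{\mathcal R}(P,\tilde P)\le\mathcal R(m_{\pi^*})\le\gamma\,\mathcal R(H),\tag{8}$$

$$\|H\|_p\le\mathsf w_p(P,\tilde P)\le\|m_{\pi^*}\|_p\le\gamma\,\|H\|_p .\tag{9}$$

**Remark 10.** Wasserstein distances admit no such simultaneous coupling. Join points $\xi_0,\dots,\xi_{n^2}$ consecutively by edges of length $1/n$, close the cycle by an edge of length 1, and use the shortest path metric. Let $P$ be uniform on all points except $\xi_{n^2}$, and $\tilde P$ uniform on all points except $\xi_0$. Moving $\xi_0$ across the long edge gives $\mathsf d_1\le1/n^2$, and shifting every point gives $\mathsf d_\infty\le1/n$. A coupling that only uses distances below 1 avoids the long edge, so its expected distance is at least $1/n$. Every coupling thus misses $\mathsf d_1$ or $\mathsf d_\infty$ by a factor of at least $n$.

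The proof rests on an estimate for transport problems in which each scenario has its own price per unit of distance.

**Lemma 11.** *Let $P$ and $\tilde P$ have finite supports $X$ and $\tilde X$, and let $\zeta:X\to[0,\infty)$. Then*

$$\min_\pi\mathbb E_P\,\zeta m_\pi\le\gamma\int_0^\infty D\big(P(\zeta>t)\big)\,\mathrm dt .$$

*Proof.* The left-hand side is a transport problem with cost $\zeta(\xi)d(\xi,\tilde\xi)$. By linear programming duality it equals $\mathbb E_P\chi-\mathbb E_{\tilde P}\psi$ for some functions with

$$\chi(\xi)-\psi(\tilde\xi)\le\zeta(\xi)\,d(\xi,\tilde\xi)\qquad\text{on }X\times\tilde X .$$

Adding a constant to both, we may assume $\min\psi=\psi(\tilde\xi_0)=0$. For $t\ge0$ and $\xi\in\Xi$ define

$$\psi_t(\xi):=\min_{\tilde\xi\in\tilde X}\big\{\psi(\tilde\xi)+t\,d(\xi,\tilde\xi)\big\}.$$

The function $\psi_t$ is $t$-Lipschitz and nondecreasing in $t$, and $0\le\psi_t\le t\,d(\cdot,\tilde\xi_0)$. Moreover

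$$\chi(\xi)\le\psi_{\zeta(\xi)}(\xi)\ \text{ on }X,\qquad\psi_t\le\psi\ \text{ on }\tilde X .\tag{10}$$

For $t>0$ the function

$$f_t:=\frac{\psi_{\gamma t}-\psi_t}{(\gamma+1)\,t}$$

is therefore nonnegative and 1-Lipschitz. At each point $\psi_t/t$ is bounded in $t$, so its two terms can be integrated separately. With $\gamma/(\gamma+1)=1/\ln\gamma$ we obtain, for $\tau>0$,

$$\gamma\int_0^\tau f_t\,\mathrm dt=\frac1{\ln\gamma}\int_\tau^{\gamma\tau}\psi_t\,\frac{\mathrm dt}t .$$

The right-hand side is an average of $\psi_t$ over $\tau\le t\le\gamma\tau$. Hence

$$\psi_\tau\le\gamma\int_0^\tau f_t\,\mathrm dt\le\psi_{\gamma\tau},\tag{11}$$

and this also holds for $\tau=0$.

Use the left inequality in (11) at $\xi\in X$ with $\tau=\zeta(\xi)$, and the right one on $\tilde X$ with $\tau=\max\zeta$. Together with (10) this gives

$$\mathbb E_P\chi-\mathbb E_{\tilde P}\psi\le\gamma\int_0^{\max\zeta}\Big(\mathbb E_P\big[f_t\mathbf 1_{\{\zeta>t\}}\big]-\mathbb E_{\tilde P}f_t\Big)\,\mathrm dt .$$

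By (3) and (4), the integrand is at most $D(P(\zeta>t))$. □

*Proof of Theorem 9.* The inequalities (8) and (9) follow from (5), (7) and Lemma 1. By Lemma 21 in the Appendix it suffices to prove (7) for finitely supported measures.

Let $X$ be the support of $P$. The set $K:=\{m_\pi:\pi\text{ a coupling}\}\subset\mathbb R^X$ is compact and convex, because $m_\pi$ is linear in $\pi$. The set

$$L:=\{h\in\mathbb R^X:\ T_{s;P}(h)\le\gamma\hat D(s)\text{ for all }s\}$$

is closed and convex, and it contains every $h\le0$. Suppose that $K\cap L=\emptyset$. Then there is a $\zeta\in\mathbb R^X$ with

$$\min_\pi\mathbb E_P\,\zeta m_\pi>\sup_{h\in L}\mathbb E_P\,\zeta h ,\tag{12}$$

and $\zeta\ge0$ because the supremum is finite.

We choose $h$ by the greedy rule for polymatroids (Edmonds [3]). Enumerate $X$ so that $\zeta(\xi_1)\ge\zeta(\xi_2)\ge\cdots$, let $s_k:=P(\{\xi_1,\dots,\xi_k\})$ with $s_0:=0$, and put

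$$h(\xi_k):=\gamma\,\frac{\hat D(s_k)-\hat D(s_{k-1})}{s_k-s_{k-1}} .$$

By concavity these values are nonincreasing in $k$. So $s\mapsto T_{s;P}(h)$ is the linear interpolant of $\gamma\hat D$ at the points $s_k$, and $h\in L$. Each set $\{\zeta>t\}$ is an initial segment of the enumeration, whence

$$\mathbb E_P\,\zeta h=\int_0^\infty\mathbb E_P\big[h\mathbf 1_{\{\zeta>t\}}\big]\,\mathrm dt=\gamma\int_0^\infty\hat D\big(P(\zeta>t)\big)\,\mathrm dt .$$

Now (12) contradicts Lemma 11. Thus $K$ meets $L$, which is (7). □

## 4 Implications for the two-stage problem

It remains to relate the error profile to errors of actual programs. We treat three classes of risk functionals in turn.

### 4.1 Arbitrary risk aversion

Let $\mathsf e(P,\tilde P)$ be the supremum of $v(P)-v(\tilde P)$ over all admissible problems, with all risk functionals allowed.

**Theorem 12 (Converse of the stability bound).** *For measures with finite first moments on a Polish metric space, $\mathsf e(P,\tilde P)=\|H\|_\infty$ and*

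$$\mathsf e(P,\tilde P)\le\mathsf w_\infty(P,\tilde P)\le\gamma\,\mathsf e(P,\tilde P).$$

*In particular, with suprema over all admissible problems,*

$$\sup|v(P)-v(\tilde P)|\le\max\big\{\mathsf w_\infty(P,\tilde P),\mathsf w_\infty(\tilde P,P)\big\}\le\gamma\,\sup|v(P)-v(\tilde P)| .\tag{13}$$

*Proof.* Proposition 7 gives $\mathsf e\le\|H\|_\infty$. The problems with a single feasible decision and $\mathcal R=\mathsf{AV@R}_{1-s}$ give $D(s)\le s\,\mathsf e$ for $s>0$. The right-hand side is linear in $s$, so $T_s(H)=\hat D(s)\le s\,\mathsf e$. Dividing by $s$ and letting $s\to0$ gives $\|H\|_\infty\le\mathsf e$. Now apply (9) with $p=\infty$. □

**Remark 13 (Two reformulations).** The theorem is a metric relative of Strassen's theorem [18]. Suppose that $\mathbb E_Pu(Q)\le\mathbb E_{\tilde P}u(Q+\varepsilon)$ for all $Q\in\mathrm{Lip}$ and all nondecreasing convex $u$. Then $D(s)\le\varepsilon s$ by (3), so some coupling satisfies $\mathbb E[d(\xi,\tilde\xi)\mid\xi]\le\gamma\varepsilon$ almost surely.

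There is also a form resembling Hall's marriage theorem. Let $P$ and $\tilde P$ be uniform on $N$ clients and $N$ servers, counted with multiplicity. If any $j$ clients can be matched to distinct servers at total distance at most $g_j$, then (4) gives

$$D(j/N)\le g_j/N,\qquad\text{and }D\text{ is convex on each interval }[j/N,(j+1)/N].\tag{14}$$

The convexity holds because $T_{s;P}(f)$ is affine in $s$ on these intervals. If $g_j=j$ for all $j$, then $D(s)\le s$. By Theorem 9 and Birkhoff's theorem, there is then a lottery over perfect matchings in which *each* client travels an expected distance of at most $\gamma$.

### 4.2 The Average Value-at-Risk at a fixed level

The concave majorant $\hat D$ is itself a worst-case error. It appears as soon as the cost may depend on one further, independent coin whose law is not being approximated.

**Proposition 14.** *For $0\le\alpha<1$,*

$$\mathsf{AV@R}_\alpha(H)=\sup\big\{\mathsf{AV@R}_{\alpha;P\otimes\lambda}(Q)-\mathsf{AV@R}_{\alpha;\tilde P\otimes\lambda}(Q)\big\},$$

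*where $\lambda$ ranges over the probability measures on $\{1,2\}$ and $Q(\cdot,1),Q(\cdot,2)\in\mathrm{Lip}$. By (8), $\mathsf{AV@R}_\alpha(m_{\pi^*})$ is within the factor $\gamma$ of this error at every level $\alpha$.*

*Proof.* Put $s=1-\alpha$. By (3), $T_{s;P\otimes\lambda}(Q)$ is the maximum of $\sum_i\lambda_iT_{s_i;P}(Q(\cdot,i))$ over all $s_i\in[0,1]$ with $\sum_i\lambda_is_i=s$. The same holds for $\tilde P$. Hence

$$T_{s;P\otimes\lambda}(Q)-T_{s;\tilde P\otimes\lambda}(Q)\le\sup_{\lambda,\ \sum_i\lambda_is_i=s}\ \sum_i\lambda_iD(s_i)=\hat D(s),$$

since two points suffice to form a concave majorant in one variable. Conversely, for $Q(\cdot,i)=f_i\ge0$ and any such $s_i$, the left-hand side is at least $\sum_i\lambda_i\big(T_{s_i;P}(f_i)-\mathbb E_{\tilde P}f_i\big)$. By (4), the supremum of this expression is $\hat D(s)$. □

### 4.3 Risk aversion below a prescribed functional

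The bound $\mathsf w_{\mathcal R}$ increases with $\mathcal R$. It therefore holds for every risk functional $\mathcal R'\le\mathcal R$, the inequality being understood for all integrable random variables. Let $\mathsf e_{\mathcal R}(P,\tilde P)$ be the least $\varepsilon\in[0,\infty]$ such that

$$\mathcal R'_P(Q)\le\mathcal R'_{\tilde P}(Q)+\varepsilon\qquad\text{for all }Q\in\mathrm{Lip}\text{ and all }\mathcal R'\le\mathcal R .$$

By (6) and (8), $\mathsf e_{\mathcal R}\le\mathsf w_{\mathcal R}$. Let $C(\mathcal R)$ be the least constant such that $\mathsf w_{\mathcal R}\le C(\mathcal R)\,\mathsf e_{\mathcal R}$ for all spaces and pairs of measures, with $C(\mathcal R)=\infty$ if there is none.

Put $G_\sigma(s):=\int_{1-s}^1\sigma(u)\,\mathrm du$ and $\varphi(s):=\sup_{\sigma\in\mathcal S}G_\sigma(s)$. This is the risk of the indicator of an event of probability $s$. Each $G_\sigma$ is concave with $G_\sigma(0)=0$, so both $\varphi(s)$ and $s/\varphi(s)$ are nondecreasing. Define the *Marcinkiewicz norm* of $h\ge0$, and its comparison constant with $\mathcal R$, by

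$$\|h\|_\varphi:=\sup_{0<s\le1}\frac{\varphi(s)}s\,T_s(h),\qquad\kappa(\mathcal R):=\sup_h\frac{\mathcal R(h)}{\|h\|_\varphi}.$$

The last supremum is over nonzero $h\ge0$ with finitely many values.

**Theorem 15.** *Every risk functional satisfies $\kappa(\mathcal R)\le C(\mathcal R)\le2\gamma\,\kappa(\mathcal R)$.*

**Remark 16.** Suppose that $\mathcal R$ is a supremum of mixtures $\sum_{i=1}^k\lambda_i\mathsf{AV@R}_{\alpha_i}$ with $k$ terms each. Then $\lambda_i\le\varphi(1-\alpha_i)$, and so $\kappa(\mathcal R)\le k$. Thus $C(\mathsf{AV@R}_\alpha)\le2\gamma$ at every level, and $C(\mathcal R)\le4\gamma$ for every mixture of the mean and an Average Value-at-Risk.

*Proof of Theorem 15. Upper bound.* We may assume that $\kappa(\mathcal R)$ and $\mathsf e_{\mathcal R}$ are finite. Fix $\sigma\in\mathcal S$ and $0<s\le1$, and obtain $\sigma'$ by averaging $\sigma$ on $[0,1-s)$ and on $[1-s,1)$. Chebyshev's integral inequality gives $\mathcal R_{\sigma'}\le\mathcal R_\sigma\le\mathcal R$. Further $\sigma'\le G_\sigma(s)/s$, with equality on $[1-s,1)$. So for $0\le f\in\mathrm{Lip}$,

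$$\frac{G_\sigma(s)}s\big(T_{s;P}(f)-\mathbb E_{\tilde P}f\big)\le\mathcal R_{\sigma';P}(f)-\mathcal R_{\sigma';\tilde P}(f)\le\mathsf e_{\mathcal R}.$$

By (4), $D(s)\le\mathsf e_{\mathcal R}\,s/\varphi(s)$. The two monotonicity properties of $\varphi$ now give

$$D(u)\le\mathsf e_{\mathcal R}\,\frac{s+u}{\varphi(s)}\qquad\text{for all }u\in[0,1].$$

This majorant is affine in $u$, so $\hat D(s)\le2\mathsf e_{\mathcal R}\,s/\varphi(s)$. That is, $\|H\|_\varphi\le2\mathsf e_{\mathcal R}$. By (8) and monotone convergence,

$$\mathsf w_{\mathcal R}\le\gamma\,\mathcal R(H)\le\gamma\,\kappa(\mathcal R)\|H\|_\varphi\le2\gamma\,\kappa(\mathcal R)\,\mathsf e_{\mathcal R}.$$

*Lower bound.* Let $h$ take the values $h_1,\dots,h_n$ with probabilities $p_1,\dots,p_n>0$, scaled so that $0\le h\le1$. On $\{0,\dots,n\}$, with distance 1 between distinct points, let

$$P=\sum_{i=1}^np_i\delta_i,\qquad\tilde P=(\mathbb Eh)\,\delta_0+\sum_{i=1}^np_i(1-h_i)\,\delta_i .\tag{15}$$

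At least the fraction $h_i$ of the mass at $i$ has to move. Hence $m_\pi\ge h$ for every coupling, and $\mathsf w_{\mathcal R}\ge\mathcal R(h)$.

After adding a constant, any $Q\in\mathrm{Lip}$ takes values in $[0,1]$. Then $\mathcal R_{\sigma;P}(Q)=\int_0^1G_\sigma(P(Q>t))\,\mathrm dt$, and likewise for $\tilde P$. If $s=P(Q>t)>0$, then $\tilde P(Q>t)\ge s-T_s(h)\ge0$, and concavity gives

$$G_\sigma\big(\tilde P(Q>t)\big)\ge\Big(1-\frac{T_s(h)}s\Big)G_\sigma(s).$$

Therefore every distortion function satisfies

$$\mathcal R_{\sigma;P}(Q)-\mathcal R_{\sigma;\tilde P}(Q)\le\sup_{0<s\le1}\frac{G_\sigma(s)}s\,T_s(h).\tag{16}$$

If $\sigma$ occurs in the representation of some $\mathcal R'\le\mathcal R$, testing with indicators shows $G_\sigma\le\varphi$. So $\mathsf e_{\mathcal R}\le\|h\|_\varphi$, and $C(\mathcal R)\ge\mathcal R(h)/\|h\|_\varphi$. □

Finally we return to the form (2). For finitely supported measures, the best factor that can replace $\mathsf d_p$ in its one-sided version is

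$$\Lambda_p(P,\tilde P):=\sup_{Q\in\mathrm{Lip},\ \|\sigma\|_q<\infty}\frac{\mathcal R_{\sigma;P}(Q)-\mathcal R_{\sigma;\tilde P}(Q)}{\|\sigma\|_q}.$$

**Corollary 17.** *Let $1<p<\infty$, let $P$ and $\tilde P$ be finitely supported, and let every atom of $P$ have mass at least $\eta>0$. Then*

$$\Lambda_p\le\mathsf w_p\le\gamma\,\big(1+\ln(1/\eta)\big)^{1/p}\Lambda_p .$$

*For each $n\ge2$ there is a pair with $\eta=1/n$ and $\mathsf w_p\ge q^{-1}(\ln n)^{1/p}\Lambda_p>0$.*

*Proof.* The first inequality follows from Proposition 7. The choice $\sigma=s^{-1}\mathbf 1_{[1-s,1)}$ gives $D(s)\le\Lambda_ps^{1/q}$, and by concavity the same bound holds for $\hat D$. By (7), the decreasing rearrangement of $m_{\pi^*}$ at $s$ is at most $T_s(m_{\pi^*})/s\le\gamma\Lambda_ps^{-1/p}$. It is constant on $(0,\eta)$, so it is at most $\gamma\Lambda_p\max\{s,\eta\}^{-1/p}$. Integrating the $p$-th power gives the second inequality.

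For the last statement use (15) with $p_i=1/n$ and $h_i=i^{-1/p}$. Then $T_s(h)\le q\,n^{-1/p}s^{1/q}$ and $G_\sigma(s)\le\|\sigma\|_qs^{1/p}$, so $\Lambda_p\le q\,n^{-1/p}$ by (16). On the other hand, $\mathsf w_p\ge\|h\|_p\ge(n^{-1}\ln n)^{1/p}$, and $\Lambda_p\ge\mathsf d_1>0$. □

## 5 Case study: moving a single scenario

The factor $\gamma$ is needed even when $\tilde P$ arises from $P$ by moving just one scenario.

**Theorem 18 (Optimality of $\gamma$).** *Let $C<\gamma$. Each of the following occurs for some $n$ and some finitely supported measures on $(\mathbb R^n,\|\cdot\|_1)$.*

*(i) $\mathsf w_p(P,\tilde P)>C\,\|H\|_p$, where $p\in(1,\infty]$ is given. For $p=\infty$, the right inequality in (13) also fails with $C$ in place of $\gamma$.*

*(ii) No coupling satisfies $\mathsf{AV@R}_\alpha(m_\pi)\le C\,\mathsf w_{\mathsf{AV@R}_\alpha}(P,\tilde P)$ for all $\alpha\in[0,1)$.*

For $p=1$, in contrast, $\mathsf w_1=D(1)=\|H\|_1$ by the Kantorovich–Rubinstein theorem. The best constant in $\mathsf w_p\le C\|H\|_p$ thus jumps from 1 to $\gamma$ as soon as $p>1$.

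### 5.1 Scenarios on a star

Choose radii $1=r_1<\dots<r_n$, and put $\xi_0:=0$ and $\xi_k:=r_ke_k\in\mathbb R^n$. Then $d(\xi_0,\xi_k)=r_k$, and $d(\xi_j,\xi_k)=r_j+r_k$ for distinct $j,k\ge1$. Given masses $a_0=1$ and $a_1,\dots,a_n>0$ with total $N$, let

$$P:=\frac1N\sum_{k=0}^na_k\delta_{\xi_k},\qquad\tilde P:=P+\frac1N\big(\delta_{\xi_n}-\delta_{\xi_0}\big).$$

Define weights $\zeta(\xi_k)=\zeta_k$ by $\zeta_0:=2$, $\zeta_k:=1/r_k$ for $0<k<n$, and $\zeta_n:=0$.

**Lemma 19.** *Every coupling of these measures satisfies $N\,\mathbb E_P\,\zeta m_\pi\ge\gamma\ln r_n$.*

*Proof.* The tangent to the concave function $b\mapsto\gamma\ln b$ at $b=\gamma$ gives $\gamma\ln b\le1+b$ for all $b>0$. Put $\Phi(\xi_0):=0$ and $\Phi(\xi_k):=\gamma\ln r_k$ for $k\ge1$. We claim that

$$\Phi(\xi_k)-\Phi(\xi_j)\le\zeta_j\,d(\xi_j,\xi_k)\qquad(j\ge0,\ k\ge1).$$

For $j=k$ or $j=n$ the left-hand side is nonpositive. For $j=0$ it is at most $1+r_k\le2r_k$. In the remaining cases it is $\gamma\ln(r_k/r_j)\le(r_j+r_k)/r_j$.

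As $\tilde P$ does not charge $\xi_0$, we may integrate the claim against $\pi$. The left-hand side becomes $\mathbb E_{\tilde P}\Phi-\mathbb E_P\Phi=\gamma N^{-1}\ln r_n$. □

### 5.2 Two choices of masses

*Proof of Theorem 18. (i)* Take $r_k=k^{1/q}$, $a_1=\dots=a_{n-1}=1$ and $a_n=n$, and write $r_0:=0$. Both measures consist of $N=2n$ atoms of mass $1/N$, counted with multiplicity.

Any $j$ atoms of $P$ can be matched to distinct atoms of $\tilde P$ at total distance at most $r_{\min\{j,n\}}$. Indeed, all chosen atoms other than $\xi_0$ can stay where they are. If $\xi_0$ is chosen and $j<n$, then one of $\xi_1,\dots,\xi_j$ is free to receive it. If $j\ge n$, it can go to the additional atom at $\xi_n$.

By (14), $D$ lies below the linear interpolant of the values $r_{\min\{j,n\}}/N$. This interpolant is concave. It equals $T_s(h)$, where $h$ takes the values $r_k-r_{k-1}$, $1\le k\le n$, with probability $1/N$ each, and is zero otherwise. Lemma 1 gives $\|H\|_p\le\|h\|_p$. By Lemma 19 and Hölder's inequality,

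$$\frac{\mathsf w_p(P,\tilde P)}{\|H\|_p}\ge\frac{\gamma\,q^{-1}\ln n}{N\,\|\zeta\|_q\|h\|_p}.\tag{17}$$

We have $N\|\zeta\|_q^q\le2^q+1+\ln n$. For $p<\infty$, the bound $r_k-r_{k-1}\le q^{-1}(k-1)^{-1/p}$, $k\ge2$, gives $N\|h\|_p^p\le1+q^{-p}(1+\ln n)$. For $p=\infty$ we have $q=1$ and $\|h\|_\infty=1$. In both cases the denominator in (17) is at most $(1+o(1))\,q^{-1}\ln n$, so the ratio exceeds $C$ for large $n$.

For $p=\infty$ we have shown $\mathsf e(P,\tilde P)\le1$ and $\mathsf w_\infty(P,\tilde P)\ge\gamma-o(1)$. Moving the mass $1/N$ directly back from $\xi_n$ to $\xi_0$ gives $\mathsf e(\tilde P,P)\le\mathsf w_\infty(\tilde P,P)\le n/(n+1)$. This proves the statement on (13).

*(ii)* We may assume $C\ge0$. Take $r_k=k$ and $a_k=(2n+1)^k$. For $1\le k\le n$ let $A_k:=\{\xi_0,\dots,\xi_{k-1}\}$ and $s_k:=P(A_k)$, so that $s_k\le a_k/(2nN)$.

Consider the coupling $\pi_k$ that moves the mass $1/N$ from $\xi_0$ to $\xi_k$, moves the same mass from $\xi_k$ to $\xi_n$, and leaves the rest in place. Its mean displacement is $k$ at $\xi_0$ and at most $2n/a_k$ elsewhere. Hence

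$$T_{s_k}(m_{\pi_k})\le\frac kN+s_k\,\frac{2n}{a_k}\le\frac{k+1}N .$$

Suppose that $\pi$ is optimal within the factor $C$ at all levels. Then $\mathbb E_P[m_\pi\mathbf 1_{A_k}]\le T_{s_k}(m_\pi)\le C(k+1)/N$ for all $k$. Since $\zeta=\sum_{k=1}^n(\zeta_{k-1}-\zeta_k)\mathbf 1_{A_k}$ with nonnegative coefficients, Lemma 19 gives

$$\gamma\ln n\le C\sum_{k=1}^n(\zeta_{k-1}-\zeta_k)(k+1)=C\Big(4+\sum_{k=1}^{n-1}\frac1k\Big)\le C\,(5+\ln n).$$

This is false for large $n$. □

**Remark 20 (Euclidean scenarios).** With the Euclidean norm the same points have $d(\xi_j,\xi_k)=(r_j^2+r_k^2)^{1/2}$. The proofs above then give the lower bound $\min_{b>1}\sqrt{1+b^2}/\ln b=2.87\ldots$ in place of $\gamma$. We have not determined the best constant for Euclidean spaces, or for any fixed dimension.

## 6 Summary

### 6.1 Is a good substitute measure always explained by a coupling?

For Lipschitz costs and arbitrary risk functionals it is, once the distance travelled is averaged scenario by scenario. The worst error of problem (1) and the weak transport cost $\mathsf w_\infty$ agree up to the factor $\gamma=3.591\ldots$, and no smaller factor works on all Polish spaces. The Wasserstein bound (2) has no such converse, as reweighting two scenarios shows.

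### 6.2 Does the coupling depend on the risk functional?

Up to the same sharp factor it does not. A single coupling gives, for every risk functional, an error bound within $\gamma$ of the best weak transport bound. For the class of functionals below $\mathcal R$, the worst-case ratio of that best bound to the true error lies between $\kappa(\mathcal R)$ and $2\gamma\,\kappa(\mathcal R)$.

## A Appendix

The following approximation argument completes the proof of Theorem 9.

**Lemma 21.** *If a coupling satisfying (7) exists for all finitely supported pairs, then one exists for all pairs with finite first moments.*

*Proof.* Finitely supported measures are dense with respect to $\mathsf d_1$ (Villani [19, Theorem 6.18]). Choose such measures with $\varepsilon_n:=\mathsf d_1(P,P_n)+\mathsf d_1(\tilde P,\tilde P_n)\to0$. For $Q\in\mathrm{Lip}$ all functions $(Q-a)_+$ belong to $\mathrm{Lip}$. The last formula in (3) therefore gives $|T_{s;P}(Q)-T_{s;P_n}(Q)|\le\mathsf d_1(P,P_n)$, and likewise for $\tilde P$. So the concave function $\hat D+\varepsilon_n$ majorizes the tail discrepancy of $(P_n,\tilde P_n)$. By assumption there are couplings $\pi_n$ of $P_n$ and $\tilde P_n$ with

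$$T_{s;P_n}(m_{\pi_n})\le\gamma\big(\hat D(s)+\varepsilon_n\big)\qquad\text{for all }s.$$

The marginals converge weakly, so $(\pi_n)$ is tight. Along a subsequence it converges weakly to a coupling $\pi^*$ of $P$ and $\tilde P$.

Fix $0<s\le1$, and let $\zeta:\Xi\to[0,1]$ be continuous with $\mathbb E_P\zeta<s$. Then $\mathbb E_{P_n}\zeta\le s$ for large $n$. The function $\zeta(\xi)d(\xi,\tilde\xi)$ is nonnegative and continuous, so along the subsequence

$$\mathbb E_P\,\zeta m_{\pi^*}\le\liminf_n\mathbb E_{P_n}\,\zeta m_{\pi_n}\le\liminf_nT_{s;P_n}(m_{\pi_n})\le\gamma\hat D(s).$$

A measurable $\zeta:\Xi\to[0,1]$ with $\mathbb E_P\zeta=s$ is the $P$-almost sure limit of continuous functions $\zeta_j:\Xi\to[0,1]$. For $0<\theta<1$ the last display applies to $\theta\zeta_j$ once $j$ is large. Since $m_{\pi^*}$ is integrable, letting $j\to\infty$ and then $\theta\to1$ gives $\mathbb E_P\,\zeta m_{\pi^*}\le\gamma\hat D(s)$. By (3) this is (7) for $s>0$, and for $s=0$ both sides vanish. □
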